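# Verifying the moment condition for GARCH processes: a faster algorithm and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— The convergence theorem of Gerencsér, Orlovits and Torma for recursive GARCH estimation assumes $\rho[\mathrm E A_0^{\otimes q}]<1$, where $A_0$ is the random state transition matrix. Their simple criterion for this condition requires a large stability margin. We determine how far the verification can be improved. Fix an integer $q\ge4$ and a noise whose square is non-constant and has finite, rational moments up to order $q$. Consider models of order $d$ whose stability margin is at least a fixed $\delta>0$. We verify the condition, up to a relative tolerance $2^{-b}$ in the ARCH coefficients, in time $d^{q-2}(b+\log d)^{O(1)}$, although the matrix has more than $d^q$ rows. For $\delta$ above an explicit threshold the condition always holds. For every $\delta$ below it, the exponent $q-2$ cannot be lowered, even for ARCH models, unless the Strong Exponential Time Hypothesis fails.**

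## I. Introduction

Heavy tails are a well documented feature of financial returns. The ARCH model of Engle [5] and the GARCH model of Bollerslev [2] produce them even from gaussian noise. A GARCH$(r,s)$ process satisfies

$$y_n=\sigma_n\varepsilon_n,\qquad \sigma_n^2=\alpha_0+\sum_{i=1}^r\alpha_iy_{n-i}^2+\sum_{j=1}^s\beta_j\sigma_{n-j}^2, \tag{1}$$

where $\alpha_0>0$, $\alpha_i,\beta_j\ge0$, and the noise $(\varepsilon_n)$ is i.i.d., centered, and has variance 1. We call $d=\max(r,s)$ the *order* and $1-\sum_{i\ge1}\alpha_i-\sum_j\beta_j$ the *stability margin*. ARCH models are included by taking $s=1$, $\beta_1=0$. The squared process follows a linear state equation with i.i.d. random matrices $A_n$.

Gerencsér, Orlovits and Torma [9], see also [8], analyze the almost sure and $L_q$-convergence of a recursive estimator for (1). Their central hypothesis is that, for some even $q\ge6$,

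$$\rho[\mathrm E A_0^{\otimes q}]<1, \tag{2}$$

where $\rho$ is the spectral radius and $\otimes$ is the Kronecker product. They obtain (2) from a spectral condition of larger dimension by the block-triangular reduction of [7]. In Remark 8.2 they point out that (2) is still difficult to check, and propose the sufficient condition

$$\rho(\mathrm EA_0)<(\mathrm E\varepsilon_0^{2q})^{-1/q}. \tag{3}$$

For gaussian noise and $q=6$ this requires a stability margin above 78%. We ask whether a comparably cheap criterion can cover the rest of the region (2).

Condition (2) characterizes the finiteness of $\mathrm Ey_0^{2q}$, see Ling and McAleer [17]. For $q=2$ there are scalar criteria, see Milhøj [19] and Giraitis and Surgailis [12]. For general $q$ the matrix in (2) has $(r+s)^q$ rows, so even the nearly linear time Perron–Frobenius solver of [1] needs time of order $d^q$ when applied to it. Monte Carlo methods for the tail index are developed by Laurini, Fearnhead and Tawn [16]. Hardness results for general families of matrices are due to Tsitsiklis and Blondel [23] and Jungers and Protasov [15]. These concern the joint spectral radius, the Lyapunov exponent, or moments of growing order. They do not determine the cost for a fixed $q$, where (2) is decidable in polynomial time.

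We show that, for fixed $q\ge4$ and a fixed positive lower bound on the margin, the exponent of this cost is $q-2$ as soon as the bound drops below the margin required by (3). The upper bound allows a tolerance $2^{-b}$ and assumes rational noise moments. It rests on an exponential estimate for a renewal structure that is uniform in the order of the model. The lower bound holds for every noise with non-constant $\varepsilon_0^2\in L_q$ and is conditional on the Strong Exponential Time Hypothesis. The precise statement is Theorem 6.2.

## II. An overview of the moment condition

The vector $X_n=(y_n^2,\dots,y_{n-r+1}^2,\sigma_n^2,\dots,\sigma_{n-s+1}^2)^T$ satisfies $X_n=A_nX_{n-1}+u_n$. The row of $A_n$ belonging to $\sigma_n^2$ is $(\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_s)$. The row belonging to $y_n^2$ is $\varepsilon_n^2$ times this row, and the other rows shift the coordinates. Write $m_k=\mathrm E\varepsilon_0^{2k}$. The following is assumed throughout.

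*Condition 2.1:* The integer $q\ge3$ and the law of the noise are fixed, $m_q<\infty$, and $m_2>1$.

Thus $1=m_0=m_1<m_2\le\dots\le m_q$. We use the following known result, see [17] and Theorem 2.9 of [6].

*Theorem 2.1:* Condition (2) holds if and only if (1) has a strictly stationary solution with $\mathrm Ey_0^{2q}<\infty$.

*Definition 2.1:* Let $0<\delta<1$. A *$\delta$-verifier* is a deterministic algorithm whose input is an integer $b\ge1$ and a model with stability margin at least $\delta$, the coefficients being integer multiples of $2^{-b}$. It must reject if (2) fails. It must accept if (2) holds even after $\alpha_1,\dots,\alpha_r$ are multiplied by $1+2^{-b}$.

Every exact decision procedure is a verifier. Time is counted in bit operations.

Let $\alpha(z)=\sum_{i\ge1}\alpha_iz^i$ and $\beta(z)=\sum_j\beta_jz^j$, and put

$$\psi(z)=\sum_{j\ge1}\psi_jz^j=\frac{\alpha(z)}{1-\beta(z)},\qquad S=S(\psi)=\sum_j\psi_j .$$

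If the margin is at least $\delta$, then $S\le\alpha(1)+\beta(1)\le1-\delta$.

A *path* is a finite increasing sequence of integers, called *sites*. Its increments are its *jumps*. With $\xi_t=\varepsilon_{-t}^2$, define

$$Z_k(t)=\sum_{0=t_0<\dots<t_k=t}\ \prod_{l=1}^k\psi_{t_l-t_{l-1}}\xi_{t_l},\qquad Z(t)=\sum_{k\ge0}Z_k(t).$$

For a positive margin, iteration of (1) gives the Volterra series of [11]:

$$\sigma_0^2=\frac{\alpha_0}{1-\beta(1)}\sum_{t\ge0}Z(t). \tag{4}$$

Moments of $Z(t)$ are sums over tuples of interacting paths, as in disordered pinning models [10]. Give a $p$-tuple of paths from $0$ the weight

$$\prod_{\text{jumps }j}\psi_j\ \prod_{t>0}m_{\nu_t},$$

where $\nu_t$ is the number of paths visiting $t$. The tuple is an *excursion* if all the paths end at the same positive site and no other positive site is common to all of them. Let $F_p(\psi)$ be the total weight of the excursions, and write $F=F_q$. Cutting a tuple at its common sites gives

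$$U_p:=\sum_{t\ge0}\mathrm EZ(t)^p=\sum_{k\ge0}F_p^k . \tag{5}$$

These definitions apply to any non-negative summable sequence $\psi$.

Put

$$a_q=m_q^{-1/q},\qquad\delta_q=1-a_q>0.$$

Minkowski's inequality gives the standard bound $\|\sum_tZ(t)\|_q\le\sum_k(S/a_q)^k$. Hence

$$S<a_q\quad\text{implies}\quad \sum_tZ(t)\in L_q\ \text{ and }\ F(\psi)<1. \tag{6}$$

In particular, every model with margin above $\delta_q$ satisfies (2). Criterion (3) accepts no other model. Indeed, if $x=\rho(\mathrm EA_0)\in(0,1)$, then $\alpha(1/x)+\beta(1/x)=1$, so $\alpha(1)+\beta(1)\le x$.

## III. A uniform bound on excursions

The next theorem shows that excursions with many jumps have exponentially small total weight. The estimate is uniform in the order of the model and holds up to the boundary $F=1$.

*Theorem 3.1:* Let $0<\delta<1$. There are $\theta>0$ and $C<\infty$, depending only on $q,\delta,m_q$, such that

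$$S(\psi)\le1-\delta\ \text{ and }\ F(\psi)<1\quad\text{imply}\quad F((1+\theta)\psi)\le C.$$

The proof splits a system of particles into clusters, an idea familiar from the HVZ theorem of many-body spectral theory [21]. All constants in it depend only on $q,\delta,m_q$.

*Proof:* *Step 1: $U_p\le C$ for $p<q$.* Let $W_k=\sum_t\mathrm EZ_k(t)^q$. Cut the paths after $k$ jumps. Independence and the inequality $(\sum x_i)^q\ge\sum x_i^q$ give $W_{k+l}\ge W_kW_l$. Since $\sum_kW_k\le U_q<\infty$, it follows that $W_k\le1$. Also $\sum_t\mathrm EZ_k(t)=S^k$. By Hölder's inequality on $\Omega\times\mathbb Z$,

$$\sum_t\mathrm EZ_k(t)^p\le (S^k)^{\frac{q-p}{q-1}}W_k^{\frac{p-1}{q-1}}\le(1-\delta)^{k/q}.$$

Minkowski's inequality now yields $U_p^{1/p}\le\sum_k(1-\delta)^{k/q^2}$.

*Step 2: a particle system.* Let $p\le q$, and regard $x\in\mathbb Z^p$ as the positions of $p$ particles. In one *step*, all particles at the leftmost occupied site jump, and the others stay. If $\nu$ particles jump, by $j_1,\dots,j_\nu$, the step has weight $m_\nu\psi_{j_1}\cdots\psi_{j_\nu}$.

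Let $K_pf(x)$ be the weighted sum of $f$ over the outcomes of one step from $x$. The operator $K_p$ commutes with common translations of the particles, and $K_p1\le m_q$. Let $\Delta$ be the set of states in which all particles coincide, and define

$$Q_p=1_{\Delta^c}K_p,\qquad G_p=\sum_{n\ge0}Q_p^n,\qquad\phi_p=G_p1_\Delta .$$

When a site becomes leftmost, all particles that ever visit it are there. Thus trajectories from $\Delta$ to the first return to $\Delta$ correspond to excursions. The weights agree, the factor $m_p$ being collected at the start instead of the end. Hence $F_p=(K_p\phi_p)(0)$.

We claim that

$$\phi_p\le1. \tag{7}$$

Define $Z^u(t)$ like $Z(t)$, but with paths starting from $u$ and with the extra factor $\xi_u$. Cutting at the first common site gives

$$\sum_t\mathrm E\prod_{i=1}^pZ^{x_i}(t)=\phi_p(x)\,m_pU_p .$$

By Hölder's inequality the left hand side is at most $m_pU_p<\infty$. This proves (7).

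*Step 3: the induction.* We prove $G_p1\le C$ by induction on $p\le q$. For $p=1$ we have $Q_1=0$.

If the bound holds for some $p<q$, then cutting trajectories at the steps that start from $\Delta$ gives

$$\sum_{n\ge0}K_p^n1=G_p1+\phi_p\,U_p\,(K_pG_p1)(0)\le C',$$

by Step 1 and (7). If a positive operator $P$ satisfies $g:=\sum_nP^n1\le C$, then $Pg=g-1\le(1-1/C)g$, and so

$$P^n1\le C(1-1/C)^n. \tag{8}$$

Now let $2\le p\le q$. By the induction hypothesis, (8) holds for $K_1,\dots,K_{p-1}$ with a common $C$. Fix $n\ge1$, and then $\omega\in(0,1)$, such that

$$(n+1)C^2(1-1/C)^n\le\tfrac14,\qquad 2q^2n^3m_q^n\,\omega\le\tfrac14 .$$

Call a lag $j$ *heavy* if $\psi_j\ge\omega$. Call particles $i,i'$ *linked* at $x$ if $x_i-x_{i'}$ is a signed sum of at most $2n$ heavy lags, the empty sum included. Let $B$ be the set of states whose graph of links is connected.

*Step 4: $K_p^n1\le1/2$ outside $B$.* For $x\notin B$, split the particles into two non-empty groups with no link between them. Consider trajectories of $n$ steps from $x$.

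If no step moves particles of both groups, the trajectory is determined by the trajectories of the two groups, and its weight is the product of their weights. By (8), these trajectories have total weight at most $(n+1)C^2(1-1/C)^n\le1/4$.

Otherwise two unlinked particles $i,i'$ occupy the same site after $k,k'<n$ jumps, respectively. One of these $k+k'$ jumps is not heavy. Supply each particle with independent jumps of law $(\psi_j)$, putting the remaining mass $1-S$ on a cemetery value. Distinct trajectories are then disjoint events, and the weight of each is at most $m_q^n$ times its probability.

There are at most $2q^2n^3$ choices of $i,i',k,k'$ and the non-heavy jump. Given all the other jumps, the meeting determines the value of this jump. Thus each choice has probability at most $\omega$, and these trajectories also have total weight at most $1/4$.

*Step 5: $G_p1_B\le C$.* For $x\in B$ write $x_i-x_1=w_i-w_i'$, where $w_i$ and $w_i'$ are sums of at most $2nq$ heavy lags. Put $t=x_1+\sum_kw_k$. Then

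$$t-x_i=w_i'+\sum_{k\ne i}w_k .$$

So all particles can be brought to $t$ using at most $n'=2nq^3$ heavy jumps in total. The corresponding trajectory hits $\Delta$ within $n'$ steps, with weight at least $\omega^{n'}$. Therefore

$$1_B\le\omega^{-n'}\sum_{k\le n'}Q_p^k1_\Delta.$$

Applying $G_p$ and (7), we get $G_p1_B\le(n'+1)\omega^{-n'}$.

*Step 6: conclusion.* Step 4 gives $Q_p^n1\le\frac12+m_q^n1_B$. Hence the finite sums $g_J=\sum_{j<J}Q_p^j1$ satisfy

$$g_J\le g_n+\sum_{j<J}Q_p^jQ_p^n1\le nm_q^n+\tfrac12g_J+m_q^nG_p1_B .$$

By Step 5 they are uniformly bounded, which completes the induction.

Finally, a step contains at most $q$ jumps, so for $\lambda\ge1$

$$F(\lambda\psi)\le\sum_{n\ge0}\lambda^{q(n+1)}(K_qQ_q^n1)(0).$$

By (8) with $P=Q_q$, this is bounded by a constant for a suitable $\lambda=1+\theta$. ∎

*Corollary 3.1:* For a model with positive stability margin, (2) holds if and only if $F(\psi)<1$.

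*Proof:* If (2) holds, then $U_q\le\mathrm E(\sum_tZ(t))^q<\infty$, and (5) gives $F<1$.

Conversely, let $F(\psi)<1$. By Theorem 3.1 the power series $\lambda\mapsto F(\lambda\psi)$ is continuous at 1, so $F(\lambda\psi)<1$ for some $\lambda>1$. Then (5) gives $\|Z_k(t)\|_q\le C\lambda^{-k}$. Choose $z>1$ with $\beta(z)<1$. For a large constant $L$,

$$\sum_{t>Lk}\|Z_k(t)\|_q\le\big(m_q^{1/q}\psi(z)z^{-L}\big)^k\le2^{-k}.$$

Thus $\sum_{k,t}\|Z_k(t)\|_q<\infty$, and (2) follows from (4) and Theorem 2.1. ∎

## IV. The verification algorithm

Let $F^{(n)}(\psi)$ be the weight of the excursions with at most $n$ jumps in total. To compute it we record the particles only at collisions. Such expansions are used in [12] for $q=2$, and in [3] for higher moments of polymers. There are $q-1$ relative positions, and at a collision one of them is zero. We show that passing from one collision to the next requires no further dimension.

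*Lemma 4.1:* Let $m_2,\dots,m_q$ be rational. Let $\psi$ be supported on $\{1,\dots,N\}$, with entries in $2^{-b'}\mathbb Z\cap[0,1]$. Then $F^{(n)}(\psi)$ can be computed exactly in time $N^{q-2}(n+b'+\log N)^{O(1)}$.

*Proof:* We count jumps by a variable $\lambda$ and calculate modulo $\lambda^{n+1}$, so all sums are finite. Define $g(t)$ by

$$\sum_tg(t)z^t=\sum_{k=1}^n(\lambda\psi(z))^k.$$

Then $g(t)=0$ for $t>T:=nN$.

Put $\tilde m_\nu=m_\nu$ for $\nu<q$, and $\tilde m_q=0$. Using $\tilde m_\nu$ at the sites before the common endpoint removes exactly the tuples that are not excursions. Define $\mu_k$ by $\tilde m_\nu=\sum_k\binom\nu k\mu_k$. Then $\mu_0=1$ and $\mu_1=0$.

At each intermediate site, expand $\tilde m_\nu$ as the sum of $\mu_{|I|}$ over subsets $I$ of the visiting paths. If $I\ne\emptyset$, call the site together with $I$ a *mark*. Only marks with $|I|\ge2$ contribute. Treat the start and the end as marks of all the paths, with factors $1$ and $m_q$. Once the marks are fixed, the paths can be summed independently. Each path contributes $g(t'-t)$ between consecutive marks $t<t'$ of its own. At most $n$ marks follow the start.

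After a mark with set $J$, define the *age* $a_i$ of path $i$ as the distance back to its latest mark. Thus $a_i=0$ for $i\in J$. Ages above $T$ contribute nothing later and are discarded. Let $f_{l,J}(a)$ be the total weight accumulated by $l$ marks after the start, the last of which has set $J$ and ages $a$. This array has $q-|J|\le q-2$ indices. Initially it equals $1$ for the full set and $0$ for the other sets. The recursion is

$$f_{l+1,I}(a')=\mu_{|I|}\sum_J\sum_{t=1}^T\ \sum_{a:\ a_i+t=a_i'\ (i\notin I)}f_{l,J}(a)\prod_{i\in I}g(t+a_i). \tag{9}$$

The final mark is added by the same formula, with $I$ the full set and $m_q$ in place of $\mu_q$. Summing these terminal contributions over $l<n$ and setting $\lambda=1$ gives $F^{(n)}$.

It remains to evaluate (9) for a fixed pair $I,J$.

If $I=J$, we convolve $f_{l,J}$ with the array that has $g(t)^{|I|}$ at $(t,\dots,t)$ and zeros elsewhere. For the full set this is multiplication by $\sum_tg(t)^q$.

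If $I\ne J$, let $\bar a$ denote the ages outside $I\cup J$. First compute

$$\hat f(w,\bar a)=\sum_{(a_i)_{i\in I\setminus J}}f_{l,J}(a)\prod_{i\in I\setminus J}g(w_i+a_i),\qquad w\in\{1,\dots,T\}^{I\setminus J}.$$

After a reflection of indices, this is a convolution in at most $q-2$ dimensions. Then, for each $(t,\bar a)$, add $\mu_{|I|}g(t)^{|I\cap J|}\hat f((t,\dots,t),\bar a)$ to the entry of $f_{l+1,I}$ determined by $(t,\bar a)$. Since $|I\cup J|\ge3$, there are $O(T^{1+q-|I\cup J|})=O(T^{q-2})$ such pairs.

After clearing denominators, all integers have $(n+b'+\log N)^{O(1)}$ digits. Each convolution is a product of polynomials of degree $O(T)$ in at most $q-2$ variables and of degree at most $n$ in $\lambda$. Kronecker substitution and fast integer multiplication [22] give the stated time. The same method computes $g$. ∎

*Theorem 4.1:* Let $m_2,\dots,m_q$ be rational. For every fixed $\delta\in(0,1)$ there is a $\delta$-verifier running in time $d^{q-2}(b+\log d)^{O(1)}$.

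*Proof:* With $C,\theta$ from Theorem 3.1, choose $n=O(b)$ such that $C(1+\theta)^{-n}\le2^{-b-2}$. Let

$$\psi'(z)=\alpha(z)\sum_{k<n'}\beta(z)^k.$$

Then $\psi'\le\psi$ coefficientwise, and $S-S'\le(1-\delta)^{n'}$, where $S'=S(\psi')$. Group the excursions by the numbers of jumps of their paths, and use $S^k-S'^k\le k(S-S')$. This gives

$$0\le F^{(n)}(\psi)-F^{(n)}(\psi')\le(n+1)^qm_q^n\,n(1-\delta)^{n'}\le2^{-b-2}$$

for a suitable $n'=O(b)$.

The verifier computes $\psi'$ by fast polynomial multiplication, and $F^{(n)}(\psi')$ by Lemma 4.1 with $N=O(db)$ and $b'=O(b^2)$. It accepts if and only if

$$F^{(n)}(\psi')<1-2^{-b-1}.$$

If (2) holds for the enlarged coefficients, then the enlarged model has finite variance, hence a positive margin, and $F((1+2^{-b})\psi)<1$. Thus $F(\psi)<(1+2^{-b})^{-1}\le1-2^{-b-1}$, and the verifier accepts.

If (2) fails, then $F(\psi)\ge1$. By (6), $\lambda_*=\sup\{\lambda:F(\lambda\psi)<1\}$ lies in $(0,1]$. Theorem 3.1 and monotone convergence give $F((1+\theta)\lambda_*\psi)\le C$. By continuity $F(\lambda_*\psi)=1$, and therefore

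$$F^{(n)}(\psi)\ge F^{(n)}(\lambda_*\psi)\ge1-C(1+\theta)^{-n}\ge1-2^{-b-2}.$$

So the verifier rejects. ∎

## V. A family of ARCH processes

We now encode a combinatorial problem in the boundary of the region (2), near an ARCH model with a single non-zero lag.

A *network* is an acyclic directed multigraph that is the union of $q$ arc-disjoint directed paths from a vertex $o$ to a vertex $o'$, such that every other vertex lies on exactly two of them. These other vertices are called *inner*. Any directed path from $o$ to $o'$ is called a *route*.

Let $\mathcal E$ be the set of arcs, and $e=|\mathcal E|$. A vector $w\in\mathbb Z^{\mathcal E}$ is a *gradient* if there is an integer function $\pi$ on the vertices with $w_c=\pi(v)-\pi(u)$ for each arc $c=(u,v)$.

*Theorem 5.1:* Fix a network and $0<\delta<\delta_q$. Let $R\ge2$ and sets $D_c\subset\{-R,\dots,R\}$, $c\in\mathcal E$, be given. One can decide whether $\prod_cD_c$ contains a gradient using $O(\log R)$ calls to any $\delta$-verifier and additional time $R(\log R)^{O(1)}$. All calls concern ARCH models of order $O(R)$, with $b=O(\log R)$.

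Constants in this section may depend on the network, $\delta$ and the noise, but not on $R$ or the sets $D_c$. By enlarging $R$, we may assume that it is a sufficiently large power of 2.

**The models.** Number the vertices $1,2,\dots$ so that the numbers increase along arcs. Let $\partial$ be the linear map sending an arc $(u,v)$ to $1_v-1_u$. We identify sets of arcs with their indicator vectors. By acyclicity, $\partial T\ne0$ for every non-empty $T\subset\mathcal E$.

Let $h\in\mathbb Z^{\mathcal E}$ be an auxiliary vector. It will range over a finite list that depends only on the network. Put $\Gamma=eR+1$ and $M=e+\|h\|_1+1$. For $c=(u,v)$ and $|x|\le R$, define the positive lags

$$j_c(x)=x+\Gamma(h_c+M^v-M^u),\qquad L=1+\sum_cj_c(R)=O(R).$$

Consider the ARCH$(L)$ model with coefficients

$$\alpha_L=a,\qquad\alpha_j=\frac1R\sum_c\eta_c\,1\{j\in j_c(D_c)\}\quad(1\le j<L). \tag{10}$$

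Its excursion weight $F_h(a,\eta)$ is a power series with non-negative coefficients, and $F_h(a,0)=m_qa^q$.

By (6) and Theorem 3.1, applied with margin $\delta_q$, we have $F(\psi)\le C$ whenever $S(\psi)<(1+\theta)a_q$. Since $|D_c|\le3R$, it follows that

$$F_h\ \text{ is holomorphic and bounded by }C\text{ on }\ \Big\{|a|+3\sum_c|\eta_c|<(1+\theta)a_q\Big\}. \tag{11}$$

Let $\mathcal N$ be the number of gradients in $\prod_cD_c$. We write $\equiv$ for equality of power series modulo the ideal generated by the squares $\eta_c^2$.

*Lemma 5.1:* There are power series $\Phi_h$ such that

$$F_h(a,\eta)\equiv m_qa^q+R^{-e}\Phi_h(a)\prod_c\eta_c. \tag{12}$$

Moreover, there are a finite list of vectors $h$ with signs, depending only on the network, and a constant $c_*>0$ such that

$$\sum_h\pm\,\Phi_h(a_q)=c_*\mathcal N. \tag{13}$$

The last step of the proof isolates one term of a linear combination of counts, in the spirit of Curticapean, Dell and Marx [4].

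*Proof:* Expand the coefficients (10). Every jump shorter than $L$ then carries an arc $c$ and a value $w_c\in D_c$. We need only consider terms in which each arc occurs at most once.

*Endpoints.* Suppose a path from 0 has $k$ jumps of length $L$ and uses the arc set $T$. For fixed $w$, two such paths end at the same site if and only if they have the same

$$(k,\ \partial T,\ \langle w,T\rangle,\ \langle h,T\rangle). \tag{14}$$

Indeed, the short jumps sum to less than $L$, so the endpoint determines $k$. For two arc sets $T,T'$, the sums of the short jumps differ by

$$\langle w,T-T'\rangle+\Gamma\Big(\langle h,T-T'\rangle+\sum_v(\partial T-\partial T')_vM^v\Big).$$

The first term is smaller than $\Gamma$ in absolute value, and each coefficient in the bracket is smaller than $M$ in absolute value. Reduction modulo $\Gamma$, and then repeatedly modulo $M$, proves the claim.

*Proof of (12).* Consider an excursion using some arc. Its paths use disjoint arc sets $T_1,\dots,T_q$ with a common non-zero value of $\partial T_i$. If this vector is positive at $v$, then each $T_i$ contains an arc entering $v$. If it is negative at $v$, then each $T_i$ contains an arc leaving $v$. Since $q\ge3$, it vanishes at the inner vertices. Since only $q$ arcs leave $o$, it equals $1_{o'}-1_o$.

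By acyclicity each $T_i$ is a route. The set of unused arcs is annihilated by $\partial$, so it is empty. This proves (12).

*Schedules.* Describe each path by a word in the alphabet $\mathcal E\cup\{*\}$, where $*$ stands for a jump of length $L$. The *type* of a prefix is $(k,\partial T)$. Distinct prefixes of one word have distinct types.

Call a type *inner* if $\partial T$ is non-zero at an inner vertex. By the degree argument above, an inner type occurs in at most two of the words. If a prefix has a non-inner type, its arc set is empty or is the whole route.

A *schedule* is a $q$-tuple of words with the following properties:

- every arc occurs exactly once, and the arcs of each word form a route, listed in any order;
- all words have the same number of stars;
- only the initial and the final type occur in all $q$ words.

The set of schedules depends only on the network. Write $\chi(f)=1\{f\perp w,\ f\perp h\}$. By (14), the excursions counted by $\Phi_h$ correspond exactly to the pairs of a schedule and a vector $w\in\prod_cD_c$ with $\prod_i\chi(T_i-T_1)=1$.

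In such an excursion, prefixes of the same non-inner type always end at the same site. Two prefixes of the same inner type, with arc sets $T,T'$, do so exactly when $\chi(T-T')=1$. Thus a schedule and a vector $w$ contribute to $\Phi_h(a_q)$ the amount

$$\kappa\ \prod_{i=2}^q\chi(T_i-T_1)\prod_{\text{shared inner types}}\big(1+(m_2-1)\chi(T-T')\big), \tag{15}$$

where $\kappa>0$ depends only on the schedule and the noise.

*Proof of (13).* All arguments of $\chi$ in (15) are $\{0,\pm1\}$-vectors in the cycle space $\mathcal C=\ker\partial\subset\mathbb Q^{\mathcal E}$. Let $\mathcal V$ be the finite family of subspaces spanned by sets of $\{0,\pm1\}$-vectors in $\mathcal C$. Multiplying out (15) and summing gives

$$\Phi_h(a_q)=\sum_{V\in\mathcal V}c_V\,1\{h\perp V\}\ \#\Big\{w\in\prod_cD_c:\ w\perp V\Big\}. \tag{16}$$

The coefficients $c_V\ge0$ depend only on the network and the noise. They are finite, as one sees from (11) by taking $h=0$ and all $D_c=\{0\}$.

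The integer vectors orthogonal to $\mathcal C$ are the gradients, so the count belonging to $V=\mathcal C$ is $\mathcal N$. To see that $c_{\mathcal C}>0$, take the schedule without stars that lists the $q$ defining routes in their natural order. In (15), select the term $(m_2-1)\chi$ at every inner vertex. The resulting constraints say that the partial sums along the routes agree at every vertex. They therefore define $\mathcal C^\perp$. Since $m_2>1$, we get $c_*:=c_{\mathcal C}>0$.

For each $V\in\mathcal V\setminus\{\mathcal C\}$, choose an integer vector $h_V\in V^\perp\setminus\mathcal C^\perp$. By taking rapidly increasing multiples, arrange that no non-empty subfamily has its sum in $\mathcal C^\perp$. For $\mathcal W\subset\mathcal V\setminus\{\mathcal C\}$ put $h_{\mathcal W}=\sum_{V\in\mathcal W}h_V$. Then

$$\sum_{\mathcal W}(-1)^{|\mathcal W|}1\{h_{\mathcal W}\perp V\}=1\{V=\mathcal C\}.$$

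Indeed, for $V\ne\mathcal C$ the terms cancel in pairs when $V$ is added to or removed from $\mathcal W$. For $V=\mathcal C$ only the empty family contributes. Together with (16) this proves (13). ∎

*Proof of Theorem 5.1:* We recover $\Phi_h(a_q)$ from the position of the boundary $F_h=1$.

Fix a small disc centered at $a_q$ whose closure contains no other root of $m_qa^q=1$ and meets the real line inside $(0,1-\delta)$. This is possible because $\delta<\delta_q$. By (11) and Rouché's theorem, for $\eta$ in a polydisc of constant radius the equation $F_h(a,\eta)=1$ has exactly one root $a_h(\eta)$ in this disc. The root is holomorphic in $\eta$, and real for real $\eta$. It is uniformly bounded, so Cauchy's estimates apply with uniform constants.

Substitution in (12) gives

$$a_h(\eta)\equiv a_q-\frac{a_q}{q}R^{-e}\Phi_h(a_q)\prod_c\eta_c .$$

A mixed difference in all $e$ variables retains only the monomials that contain every $\eta_c$. Hence, with $t=R^{-e-2}$,

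$$\Big(\frac Rt\Big)^e\sum_{T\subset\mathcal E}(-1)^{e-|T|}a_h(t1_T)=-\frac{a_q}q\Phi_h(a_q)+O(R^{-2}). \tag{17}$$

This remains true if the roots are known only to within $O(t^{e+1})$.

Choose $b$ with $2^{-b}=t^{e+1}$, so that $b=O(\log R)$. Fix dyadic numbers $a_-<a_q<a_+$ in the disc. For $\eta=t1_T$ and large $R$, the root lies in $(a_-,a_+)$. Moreover, all models (10) with $a\in[a_-,a_+]\cap2^{-b}\mathbb Z$ are admissible inputs for the verifier.

The function $F_h$ is strictly increasing in $a$. By Corollary 3.1, acceptance implies $a<a_h(\eta)$. Rejection implies $\lambda a\ge a_h(\lambda\eta)$ for $\lambda=1+2^{-b}$, and hence $a\ge a_h(\eta)-O(2^{-b})$. Bisection therefore finds $a_h(\eta)$ to within $O(2^{-b})$ in $O(b)$ calls.

The number of pairs $(h,T)$ is constant. Combining (17) with (13), we compute

$$\frac{a_qc_*}{q}\,\mathcal N+O(R^{-2}).$$

For large $R$ this number exceeds $1/R$ if and only if $\mathcal N>0$. Writing down the models takes time $R(\log R)^{O(1)}$. ∎

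## VI. The lower bound

Recall that $k$-SAT is the satisfiability problem for conjunctions of clauses with at most $k$ literals each. Let $n$ be the number of variables. The Strong Exponential Time Hypothesis, which goes back to [13], is the following unproved, standard assumption.

*Condition 6.1:* There is no $c<1$ such that, for every $k$, $k$-SAT can be solved in time $O(2^{cn})$.

We also use the sparsification lemma of [14]. For every $k$ and $\epsilon>0$ there is a constant $C$ with the following property. In time $2^{\epsilon n}n^{O(1)}$, a $k$-SAT formula can be written as a disjunction of at most $2^{\epsilon n}$ such formulas in the same variables, each with at most $Cn$ clauses.

The next theorem is unconditional. Splitting the variables into blocks follows [20]. Carrying an assignment along parallel routes while the clauses are checked in turn follows [18].

*Theorem 6.1:* Let $q\ge4$, $0<\delta<\delta_q$ and $\tau\ge1$. Suppose that a $\delta$-verifier for ARCH models runs in time $O(d^\tau b^{C'})$ for some constant $C'$. Then, for every $k$ and every $c>\tau/(q-2)$, $k$-SAT can be solved in time $O(2^{cn})$.

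*Proof:* Let $p=q-2$. Fix $\epsilon>0$ and consider one formula produced by sparsification.

Split the variables into $p$ blocks of size $\lceil n/p\rceil$, adding dummy variables if necessary. Encode the assignments of a block by the integers $0\le x<X=2^{\lceil n/p\rceil}$.

Split the clauses into $\ell$ groups of size at most $\lceil Cn/\ell\rceil$. Choose the constant $\ell$ so large that $Y=p^{\lceil Cn/\ell\rceil}=O(2^{\epsilon n})$. The base $p$ digits of an integer $0\le y<Y$ allocate each clause of a group to a block.

Call $(x,y)$ *good for $(j,i)$* if the assignment $x$ of block $i$ satisfies every clause of group $j$ that $y$ allocates to block $i$. The formula is satisfiable if and only if there are $x_1,\dots,x_p$ and $y_1,\dots,y_\ell$ such that each $(x_i,y_j)$ is good for $(j,i)$.

Take inner vertices $u_{ji},v_{ji}$ for $j\le\ell$, $i\le p$, and the following $p+2=q$ arc-disjoint routes:

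- for each $i$, a *carrier* $o\to v_{1i}\to v_{2i}\to\dots\to v_{\ell i}\to o'$;
- a *reference* route through all the $u_{ji}$, in lexicographic order;
- a *checker* $o\to u_{11}\to v_{11}\to u_{12}\to v_{12}\to\dots\to u_{\ell p}\to v_{\ell p}\to o'$.

All arcs go forward in the order of the checker, and each inner vertex is on two of these routes. So this is a network, and it does not depend on $n$.

Put $B=2\ell Y$ and $R=BX$, and choose the sets $D_c$ as follows.

| Arc $c$ | $D_c$ |
|---|---|
| first arc of a carrier | $\{Bx:0\le x<X\}$ |
| $v_{ji}\to v_{j+1,i}$ or $u_{ji}\to u_{j,i+1}$ | $\{0\}$ |
| reference arc entering $u_{j1}$ | $\{-Y+1,\dots,Y-1\}$ |
| $u_{ji}\to v_{ji}$ | $\{Bx+y:(x,y)\text{ good for }(j,i)\}$ |
| any other arc | $\{-R,\dots,R\}$ |

These sets can be listed in time $Rn^{O(1)}$.

If the formula is satisfiable, then $\pi(o)=\pi(o')=0$, $\pi(v_{ji})=Bx_i$ and $\pi(u_{ji})=-y_j$ define a gradient in $\prod_cD_c$.

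Conversely, take such a gradient, normalized by $\pi(o)=0$. The first three rows force $\pi(v_{ji})=Bx_i$ with $0\le x_i<X$, and $\pi(u_{ji})=-y_j$ with $|y_j|<\ell Y$. The fourth row gives $Bx_i+y_j=Bx+y$ for some pair $(x,y)$ that is good for $(j,i)$. Since $|y-y_j|<B$, we have $(x,y)=(x_i,y_j)$. So the formula is satisfiable.

By Theorem 5.1, each sparse formula is decided in time $R^\tau n^{O(1)}$, where $R=O(2^{n/p+\epsilon n})$. The total time is

$$2^{(\tau/p+(1+\tau)\epsilon)n}\,n^{O(1)},$$

and $\epsilon$ is arbitrary. ∎

Combining (6) with Theorems 4.1 and 6.1 gives the main result. Part (a) is the standard Minkowski bound, included to locate the threshold.

*Theorem 6.2:* Let Condition 2.1 hold with $q\ge4$. Fix $\delta\in(0,1)$, and let $\delta_q=1-(\mathrm E\varepsilon_0^{2q})^{-1/q}$.

(a) If $\delta>\delta_q$, every GARCH model with stability margin at least $\delta$ satisfies (2).

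(b) If $m_2,\dots,m_q$ are rational, there is a $\delta$-verifier running in time $d^{q-2}(b+\log d)^{O(1)}$.

(c) If $\delta<\delta_q$ and Condition 6.1 holds, no $\delta$-verifier runs in time $O(d^\tau b^{C})$ with constants $\tau<q-2$ and $C$, even when the input is restricted to ARCH models.

*Remark 6.1:* Part (c) limits every refinement of criterion (3), since the reduction uses only $b=O(\log d)$. Under Condition 6.1, consider any sufficient condition for (2) that can be evaluated in time $d^\tau b^{O(1)}$ with $\tau<q-2$. For some constant $C$, it must miss ARCH models that satisfy (2) even after their coefficients are multiplied by $1+d^{-C}$. Such models occur with stability margin arbitrarily close to $\delta_q$.

*Remark 6.2:* The constants in (b) are large, and we do not estimate their growth as $\delta\to0$. The lower bound covers exact decision procedures, whereas the upper bound uses the tolerance in Definition 2.1. The results concern the verification of (2). They do not assert that (2) is necessary for the convergence of the estimator in [9].

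## VII. The gaussian case

For gaussian noise $m_q=1\cdot3\cdots(2q-1)$, so all assumptions on the noise are met. The first even values of $q\ge4$ give the following.

| $q$ | Moment | Threshold $\delta_q$ | Rows of $\mathrm EA_0^{\otimes q}$ | Exponent in Theorem 6.2 |
|---|---|---|---|---|
| 4 | $\mathrm Ey_0^{8}$ | 0.688 | $(r+s)^4$ | 2 |
| 6 | $\mathrm Ey_0^{12}$ | 0.786 | $(r+s)^6$ | 4 |
| 8 | $\mathrm Ey_0^{16}$ | 0.837 | $(r+s)^8$ | 6 |

The row $q=6$ corresponds to the weakest moment hypothesis allowed in [9]. If the margin is known to be at least 79%, this hypothesis needs no verification. If it is only known to be at least 78%, verification is possible in time $d^4(b+\log d)^{O(1)}$, and under Condition 6.1 the exponent 4 is optimal.

## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford (2019). Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, In: Proc. SODA 2019, arXiv:1810.02348.

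[2] T. Bollerslev (1986). Generalized autoregressive conditional heteroskedasticity, *Journal of Econometrics* 31: 307–327.

[3] F. Caravenna, R. Sun and N. Zygouras (2023). The critical 2d Stochastic Heat Flow, *Inventiones Mathematicae* 233: 325–460.

[4] R. Curticapean, H. Dell and D. Marx (2017). Homomorphisms are a good basis for counting small subgraphs, In: Proc. STOC 2017, 210–223.

[5] R.F. Engle (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation, *Econometrica* 50: 987–1008.

[6] C. Francq and J.-M. Zakoïan (2010). *GARCH Models: Structure, Statistical Inference and Financial Applications*, Wiley.

[7] L. Gerencsér and Zs. Orlovits (2008). $L_q$-stability of products of block-triangular stationary random matrices, *Acta Scientiarum Mathematicarum (Szeged)* 74: 927–944.

[8] L. Gerencsér and Zs. Orlovits (2012). Real time estimation of stochastic volatility processes, *Annals of Operations Research* 200: 223–246.

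[9] L. Gerencsér, Zs. Orlovits and B. Torma (2010). Recursive estimation of GARCH processes, In: Proc. 19th International Symposium on Mathematical Theory of Networks and Systems, Budapest.

[10] G. Giacomin (2007). *Random Polymer Models*, Imperial College Press.

[11] L. Giraitis, P. Kokoszka and R. Leipus (2000). Stationary ARCH models: dependence structure and central limit theorem, *Econometric Theory* 16: 3–22.

[12] L. Giraitis and D. Surgailis (2002). ARCH-type bilinear models with double long memory, *Stochastic Processes and their Applications* 100: 275–300.

[13] R. Impagliazzo and R. Paturi (2001). On the complexity of $k$-SAT, *Journal of Computer and System Sciences* 62: 367–375.

[14] R. Impagliazzo, R. Paturi and F. Zane (2001). Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* 63: 512–530.

[15] R.M. Jungers and V.Yu. Protasov (2011). Fast methods for computing the $p$-radius of matrices, *SIAM Journal on Scientific Computing* 33: 1246–1266.

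[16] F. Laurini, P. Fearnhead and J. Tawn (2022). Limit theory and robust evaluation methods for the extremal properties of GARCH$(p,q)$ processes, *Statistics and Computing* 32: 104.

[17] S. Ling and M. McAleer (2002). Necessary and sufficient moment conditions for the GARCH$(r,s)$ and asymmetric power GARCH$(r,s)$ models, *Econometric Theory* 18: 722–729.

[18] D. Lokshtanov, D. Marx and S. Saurabh (2018). Known algorithms on graphs of bounded treewidth are probably optimal, *ACM Transactions on Algorithms* 14(2): 13.

[19] A. Milhøj (1985). The moment structure of ARCH processes, *Scandinavian Journal of Statistics* 12: 281–292.

[20] M. Pătraşcu and R. Williams (2010). On the possibility of faster SAT algorithms, In: Proc. SODA 2010, 1065–1075.

[21] M. Reed and B. Simon (1978). *Methods of Modern Mathematical Physics IV: Analysis of Operators*, Academic Press.

[22] A. Schönhage and V. Strassen (1971). Schnelle Multiplikation großer Zahlen, *Computing* 7: 281–292.

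[23] J.N. Tsitsiklis and V.D. Blondel (1997). The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate, *Mathematics of Control, Signals, and Systems* 10: 31–40.
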